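\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}(d,\mathbb{R})}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{question}{Question}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Periodic stability with a uniform rate implies uniform exponential stability of H\"older cocycles driven by an irrational rotation exactly when the Brjuno series diverges}
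\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\omega$ be an irrational number with convergents $p_n/q_n$. We compare a linear cocycle driven by the rotation $\omega$ with its periodic approximants, driven by $p_n/q_n$, and prove two statements.
\begin{enumerate}
\item[(1)] If $\sum_n q_n^{-1}\log q_{n+1}=\infty$, then every H\"older $\GL$-cocycle satisfies a Gel'fand-Berger-Wang formula along the convergents. So it is uniformly exponentially stable if and only if its approximants with large $n$ are stable at an exponential rate independent of $n$ and of the phase.
\item[(2)] If the series converges, then there is a $\mathrm{C}^\infty$ Schr\"odinger cocycle, with Lyapunov exponent as large as we wish, whose approximants have monodromy of trace exactly $2$ for all large $n$ and at every phase.
\end{enumerate}
Thus, for H\"older or smooth cocycles, the robustness hypothesis in a stability theorem of X.~Dai can be reduced to robustness under scalar dilations precisely at the non-Brjuno frequencies.
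\end{abstract}

\begin{keyword}
Linear cocycle\sep irrational rotation\sep periodic stability\sep Gel'fand-Berger-Wang formula\sep Brjuno condition\sep Schr\"odinger cocycle.

\MSC[2020] Primary 37H15\sep 37C55; Secondary 93D09\sep 47B36.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

This paper determines the irrational rotations for which the stability of a H\"older linear cocycle can be read off from the decay rates of its periodic approximants.

We write $\T=\R/\mathbb{Z}$, $|x|$ for the distance from $x\in\T$ to $0$, $B(x,r)$ for an open arc of radius $r$, and $\rho(\cdot)$ for the spectral radius of a matrix. Throughout, $\omega\in(0,1)$ is irrational and $\alpha_n=p_n/q_n$ are its continued fraction convergents.

\subsection{Linear cocycles and their periodic approximants}
A continuous map $S\colon\T\to\GL$ and a frequency $\alpha\in\R$ generate the cocycle
\[
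\sS_\alpha(m,x)=S(x+(m-1)\alpha)\dotsm S(x+\alpha)S(x),
\]
with maximal Lyapunov exponent $\lambda(\alpha,S)=\inf_m\frac1m\int_\T\log\|\sS_\alpha(m,x)\|\,dx$. By a theorem of Furman~\cite{Fur},
\begin{equation}\label{eq1.1}
\lim_{m\to\infty}\max_{x\in\T}\|\sS_\omega(m,x)\|^{1/m}=e^{\lambda(\omega,S)}.
\end{equation}
So $e^{\lambda(\omega,S)}$ is the joint spectral radius of $\sS_\omega$, and $\sS_\omega$ is uniformly exponentially stable if and only if $\lambda(\omega,S)<0$. The $n$-th approximant $\sS_{\alpha_n}$ has period $q_n$, and its worst growth rate is
\[
\rho_n(S)=\max_{x\in\T}\rho\bigl(\sS_{\alpha_n}(q_n,x)\bigr)^{1/q_n}.
\]

Dai~\cite[Theorem~1.11]{Dai} showed that $\sS_\omega$ is uniformly exponentially stable if it is \emph{robustly periodically stable}. Along the convergents, this means that $\rho_n(S')<1$ for all large $n$ and every continuous $S'$ in a $\mathrm{C}^0$-neighborhood of $S$. Testing only the scalar multiples of $S$ gives a much weaker condition, which we name after \cite[Lemma~1.3]{Dai}.

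\begin{defn}\label{def1.1}
The cocycle $\sS_\omega$ is \emph{dilation periodically stable} if $\limsup_{n}\rho_n(S)<1$.
\end{defn}

For Markovian jump linear systems the analogous condition already implies stability, by the version of the Berger-Wang formula~\cite{BW} in \cite[Theorem~1.4]{Dai}. For rotations the corresponding formula would be
\begin{equation}\label{eq1.2}
\limsup_{n\to\infty}\rho_n(S)=e^{\lambda(\omega,S)}.
\end{equation}
The counterexamples in \cite[Theorems~1.14 and 4.1]{Dai} do not bear on \eqref{eq1.2}: their matrices depend on the frequency, and their periodic rates have supremum $1$. We show that the validity of \eqref{eq1.2} is an arithmetic matter. Recall that $\omega$ is a \emph{Brjuno number} if
\[
\sum_{n}\frac{\log q_{n+1}}{q_n}<\infty .
\]
Almost every number is a Brjuno number, whereas a Baire generic one is not.

\subsection{A Gel'fand-Berger-Wang formula at non-Brjuno frequencies}

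\begin{theorem}\label{thm1.2}
Suppose that $\omega$ is not a Brjuno number and that $S\colon\T\to\GL$ is H\"older continuous. Then \eqref{eq1.2} holds. Moreover, along a subsequence, $q_n^{-1}\log\rho(\sS_{\alpha_n}(q_n,x))$ converges to $\lambda(\omega,S)$ in measure with respect to $x$.
\end{theorem}

\subsection{Smooth counterexamples at every Brjuno frequency}
For $V\colon\T\to\R$ let $S^V(x)=\left(\begin{smallmatrix}V(x)&-1\\1&0\end{smallmatrix}\right)$. Our main result is the following.

\begin{theorem}\label{thm1.3}
Suppose that $\omega$ is a Brjuno number, and let $G>0$. There are $V\in\mathrm{C}^\infty(\T,\R)$ and $n_0\ge1$ such that $\lambda(\omega,S^V)>G$, while
\[
\tr\sS^V_{\alpha_n}(q_n,x)=2\qquad\text{for all }x\in\T\text{ and all }n\ge n_0 .
\]
\end{theorem}

In particular $\rho_n(S^V)=1$ for $n\ge n_0$. Hence $S=e^{-G/2}S^V$ has $\rho_n(S)=e^{-G/2}$ for $n\ge n_0$, but joint spectral radius greater than $e^{G/2}$. Together with Theorem~\ref{thm1.2}, this gives a complete answer.

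\begin{cor}\label{cor1.4}
For an irrational $\omega$ the following are equivalent.
\begin{enumerate}
\item[$\mathrm{(a)}$] $\omega$ is not a Brjuno number.
\item[$\mathrm{(b)}$] For every $d$ and every H\"older $S\colon\T\to\GL$, dilation periodic stability of $\sS_\omega$ implies uniform exponential stability.
\item[$\mathrm{(c)}$] The same implication holds for every $S\in\mathrm{C}^\infty(\T,\mathrm{GL}(2,\R))$.
\end{enumerate}
\end{cor}

\subsubsection{Earlier work}
Kalinin~\cite{Kal} approximated the exponents of H\"older cocycles by periodic ones when the base has an exponential closing property. Bochi~\cite{Boc} showed that this can fail for continuous cocycles over an expanding base. A convergent shadows the rotation only within about $1/q_{n+1}$, which need not be exponentially small in $q_n$ even when the Brjuno series diverges.

For analytic $S$, the function $\alpha\mapsto\lambda(\alpha,S)$ is continuous at every irrational, by Bourgain and Jitomirskaya~\cite{BJ} and Avila, Jitomirskaya and Sadel~\cite{AJS}. So \eqref{eq1.2} always holds for analytic $S$, and the potential in Theorem~\ref{thm1.3} cannot be analytic.

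In the smooth category, Wang and You~\cite{WY13,WY15} found discontinuities of the exponent as a function of the cocycle, including jumps to zero, at frequencies of bounded type. Gevrey examples are due to Ge, Wang, You and Zhao~\cite{GWYZ}. Liang, Tao and You~\cite{LTY} gave $\mathrm{C}^\infty$ examples whenever $\log q_{n+1}=O(q_n^\delta)$ for some $\delta<1$, and finitely smooth ones whenever $\log q_{n+1}=O(q_n)$. Xu and Zhang~\cite{XZ} obtained a discontinuity in the energy for a fixed Gevrey potential and a Diophantine frequency.

All these examples keep the frequency fixed. In Theorem~\ref{thm1.3} the cocycle is fixed and only the frequency moves. The exponent drops all the way to zero, at every phase and for every large convergent, under an arithmetic hypothesis that cannot be weakened. We know of no earlier result of this kind.

\subsubsection{Outline of the proof of Theorem~\ref{thm1.3}}
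We take $V=v/\eps$ and study Jacobi matrices with diagonal $v(x+j\alpha)$ and off-diagonal entries $-\eps$. Eliminating all sites but one leaves an effective potential $\Phi(x,\alpha)$. We arrange that
\[
\Phi(x,\alpha)\approx\psi(x)+\eps^2(\alpha-\gamma(x))^2 ,
\]
where $\psi\ge0$ is smooth. On a pair $I_n$ of short intervals which meets every $\alpha_n$-orbit, we have $\psi=0$ and $\gamma=\alpha_n$. So $I_n$ is resonant for $\alpha_n$ and for no other frequency under consideration. Heuristically, it costs the frequency $\omega$ an amount of order $q_n^{-1}\log q_{n+1}$ in Lyapunov exponent, and these costs are summable. A very small correction near $I_n$ makes the periodic matrices exactly singular. The conditions for different $n$ interact, so we solve them all at once by a fixed point argument.

The use of a flat critical point to obtain smooth cancellations comes from \cite{WY13}, which builds on Young~\cite{You}. The bottom of the spectrum was studied in a related setting by Bjerkl\"ov~\cite{Bje}. Extending a function beyond a good set, and checking afterwards that the solution stays in that set, is a familiar device of KAM theory. An interpolation by geometric means, as in \eqref{eq4.5}, also appears in \cite{XZ} for another purpose.

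\subsection{An open question}
Our construction gives no control of the growth of the derivatives of $V$.

\begin{question}
For $\omega$ of bounded type, can the potential in Theorem~\ref{thm1.3} be taken in every Gevrey class of index greater than $2$?
\end{question}

\section{The Gel'fand-Berger-Wang formula at non-Brjuno frequencies}\label{sec2}

The arithmetic hypothesis enters Theorem~\ref{thm1.2} through a count of level crossings.

\subsection{An ergodic lemma}

\begin{lemma}\label{lem2.1}
Let $f\colon\T\to[0,\infty)$ be measurable, with $|f(x+\omega)-f(x)|\le1$ almost everywhere. If $\omega$ is not a Brjuno number, then for every $\nu>0$,
\[
\liminf_{n\to\infty}\Leb\Bigl\{x\colon\max_{0\le j\le q_n}f(x+j\omega)>\nu\log q_{n+1}\Bigr\}=0 .
\]
\end{lemma}

\begin{proof}
Let $E_n$ be the part of this set on which $f(x)\le\nu\log q_n$. The remaining part has measure tending to $0$. Let $\nu\log q_n<t<\nu\log q_{n+1}$. For almost every $x\in E_n$, the first $j$ with $f(x+j\omega)>t$ satisfies $1\le j\le q_n$ and $f(x+j\omega)\le t+1$. Hence $\Leb E_n\le q_n\Leb\{t<f\le t+1\}$. Integrating in $t$ and summing in $n$, we get
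\[
\nu\sum_n\frac{\log q_{n+1}-\log q_n}{q_n}\Leb E_n\le\int_\R\Leb\{t<f\le t+1\}\,dt=1 .
\]
Since $q_{n+2}\ge2q_n$, the series $\sum q_n^{-1}\log q_n$ converges. So the coefficients on the left have infinite sum, and $\liminf\Leb E_n=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1.2}}
Write $\lambda=\lambda(\omega,S)$ and let $0<\eta<1$. By \eqref{eq1.1} there is $m$ with $\max_x\|\sS_\omega(m,x)\|<e^{(\lambda+\eta)m}$. The same inequality holds with $\alpha_n$ in place of $\omega$ for large $n$. Gel'fand's formula then gives $\rho_n(S)\le e^{\lambda+\eta}$ for large $n$.

For the lower bound we use the Oseledets-Pesin reduction theorem and the tempering kernel lemma \cite[Theorem~S.2.10 and Lemma~S.2.12]{KM}. They provide measurable maps $\Theta\colon\T\to\GL$ and $f\colon\T\to[0,\infty)$ such that, almost everywhere:
\begin{itemize}
\item $\|\Theta(x)^{\pm1}\|\le e^{f(x)}$ and $|f(x+\omega)-f(x)|\le\eta$;
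\item $\Delta(x)=\Theta(x+\omega)^{-1}S(x)\Theta(x)$ is block diagonal, with one block for each distinct Lyapunov exponent $\lambda_i$, and the singular values of that block lie in $[e^{\lambda_i-\eta},e^{\lambda_i+\eta}]$.
\end{itemize}
We take $3\eta$ smaller than the gap between $\lambda$ and the next exponent, if there is one.

Let $4\nu$ be a H\"older exponent of $S$, and put $x_j=x+j\omega$. By Lemma~\ref{lem2.1}, along a subsequence and outside a set of phases of measure $o(1)$, we have $e^{f(x_j)}\le q_{n+1}^\nu$ for $0\le j\le q_n$. For these $j$ we also have $|x+j\alpha_n-x_j|\le1/q_{n+1}$. Therefore
\[
\widetilde\Delta_j:=\Theta(x_{j+1})^{-1}S(x+j\alpha_n)\Theta(x_j)=\Delta(x_j)+O(q_{n+1}^{-2\nu})\qquad(0\le j<q_n).
\]
The monodromy $\sS_{\alpha_n}(q_n,x)$ is conjugate to $\Theta(x)^{-1}\Theta(x_{q_n})\widetilde\Delta_{q_n-1}\dotsm\widetilde\Delta_0$. Since $q_n\omega\to0$ in $\T$, the factor $\Theta(x)^{-1}\Theta(x_{q_n})$ tends to the identity in measure. So, outside a set of measure $o(1)$, the monodromy is conjugate to a product of $q_n$ matrices which differ from the $\Delta(x_j)$ by $o(1)$, uniformly in $j$.

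Split vectors as $(y_1,y_2)$, with $y_1$ in the top block. For large $n$, each factor preserves the cone $\{|y_2|\le|y_1|\}$ and multiplies $|y_1|$ there by at least $e^{\lambda-2\eta}$. Iterating the product shows that its spectral radius is at least $e^{(\lambda-2\eta)q_n}$. A diagonal argument with $\eta\to0$ completes the proof. \qed

\section{Critical intervals and their return times}\label{sec3}

From now on $\omega$ is a Brjuno number. The objects $r$, $s_0$, $R$, $C_0$ and $K_m$ below depend only on $\omega$. After them we choose $\eps>0$ small, and finally $n_0$ large in terms of $\eps$. Constants $C$ and $C_k$ do not depend on $\eps$, $n_0$ or $n$. We write $\|\cdot\|_k$ for the $\mathrm{C}^k$ norm, and set
\[
\lg=\log_2,\quad c=10^{-5},\quad\beta_n=\alpha_n-\omega,\quad\Omega_n=\{\alpha_k\colon k\ge n\}\cup\{\omega\},\quad\Omega=\Omega_{n_0}.
\]
We use the standard inequalities
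\begin{equation}\label{eq3.1}
\frac1{2q_nq_{n+1}}\le|\alpha-\alpha_n|\le\frac1{q_nq_{n+1}}\quad(\alpha\in\Omega_{n+1}),\qquad|\alpha_j-\alpha_n|\ge q_n^{-2}\quad(j<n).
\end{equation}

\subsection{Choice of scales}
Let $Q(t)=\max\{q_n\colon q_n\le2^t\}$ for $t\ge0$. The Brjuno condition gives $\int_0^\infty dt/Q(t)<\infty$. Choose $0=N_1<N_2<\dotsb\to\infty$ with $\int_{N_k}^\infty ds/Q(s/k)<2^{-k}$ for $k\ge2$. Let $\eta_0=1/k$ on $[N_k,N_{k+1})$, and define
\[
\eta(s)=\sup_{0<t\le1}t\,\eta_0(ts),\qquad u(s)=s\eta(s),\qquad a(s)=s\eta(s)^{1/3},\qquad h(s)=\tfrac13a(s/5).
\]
Then $\eta$ is nonincreasing and tends to $0$, the functions $u$ and $a=s^{2/3}u^{1/3}$ are nondecreasing, and $\sum_{s\ge1}1/Q(u(s))<\infty$. In particular $u\to\infty$, and $a(s)\ge s^{2/3}$ for large $s$. Monotonicity of $\eta$ gives $a(h(s))\ge s\eta(s)^{2/3}/15$. Thus
\begin{equation}\label{eq3.2}
u(s)=o\bigl(a(h(s))\bigr),\qquad a(h(s))\le h(s)\le\tfrac13a(s),\qquad a(s)=o(s).
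\end{equation}
Put
\[
\delta_s=2^{-a(s)},\qquad\theta_n=\delta_{\lg q_n},\qquad L_n=\theta_n^{1/2}+\frac1{100\,Q(\lg(cq_n))}.
\]
The sequences $\theta_n$ and $L_n$ are nonincreasing and tend to $0$. Moreover $\theta_n=q_n^{-o(1)}$ and $\sum\theta_n^{1/2}<\infty$.

Fix $r\in(0,1/10)$ such that the three arcs $B(0,4r)$ and $B(\pm\omega,4r)$ are disjoint. Fix a large integer $s_0$, with $\delta_{s_0}<r/2$ and $cQ(u(s_0))\ge1$. For integers $s\ge1$ and real $m\ge1$ set
\[
R(s)=\begin{cases}1,&s<s_0,\\ cQ(u(s)),&s\ge s_0,\end{cases}\qquad\sigma(m)=\min\{s\colon R(s)>m\},\qquad s_n=\sigma(cq_n).
\]
Since $R$ is nondecreasing and $\sum1/R(s)<\infty$, we have $\sigma(m)=o(m)$. For large $n$ we have $Q(u(s_n))>q_n$, and so $2^{s_n}\ge q_{n+1}$.

\subsection{Placing the intervals}
Given $g_n',g_n''\in q_n^{-1}\mathbb{Z}$, let $I_n(t)$ be the union of the two closed arcs of radius $t/q_n$ centered at $g_n'$ and at $g_n''+1/(2q_n)$. Put
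\[
I_n=I_n(0.3),\qquad W_n=I_n(0.45)\cup B(0,0.45/q_n)\qquad(n\ge n_0),
\]
and $W_n=B(0,0.45/q_n)$ for $n<n_0$. Every $\alpha_n$-orbit meets $I_n(0.25)$.

\begin{lemma}\label{lem3.1}
One can choose $g_n',g_n''\in[L_n/2,L_n]$ for $n\ge n_0$ so that the three arcs of $W_n$ are disjoint and the following hold.
\begin{enumerate}
\item[$\mathrm{(a)}$] For every $n$, if $\alpha\in\Omega_n$, $j\ne0$ and $x,x+j\alpha\in W_n$, then $|j|>cq_n$.
\item[$\mathrm{(b)}$] For $n>k\ge n_0$, we have $\dist(I_k,I_n)\ge9\theta_k$ and $\dist(I_k,0)\ge9\theta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed by induction on $n$. Write $q=q_n$, $L=L_n$, $q_m=Q(\lg(cq))$ and $E=\{j\alpha_n\colon|j|\le cq\}$. We require that $g_n'$, $g_n''$ and $g_n''-g_n'$ be at distance at least $2/q$ from $E$. We also require that $g_n'$ and $g_n''$ be at distance at least $10\theta_k$ from $g_k'$ and $g_k''$, for $n_0\le k<n$.

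There are at least $qL/3$ grid points in $[L/2,L]$. By \eqref{eq3.1}, $|j\alpha_n|\ge1/(2q_m)$ for $0<j\le q_m/2$. So $E$ is a union of at most $7cq/q_m$ sets, each $1/(2q_m)$-separated. As $L\ge1/(100q_m)$, an arc of length $L$ contains at most $714\,cqL$ points of $E$. Choosing $g_n'$ first and then $g_n''$, we find that the first requirement excludes at most $6\cdot714\,cqL<qL/10$ grid points each time.

An index $k$ matters for the second requirement only if $L_k\le4L$. It then excludes at most $42\theta_kq\le168\,\theta_k^{1/2}qL$ grid points. The total is less than $qL/10$ when $n_0$ is large. So the choice is possible. The disjointness follows since $0\in E$, and (b) follows since $1/q_k\ll\theta_k\ll L_k$.

For (a), suppose $0<|j|\le cq$, so that $|j\alpha-j\alpha_n|\le c/q$. If the two points lie in the same arc of $W_n$, then $|j\alpha_n|<1/q$, which is impossible. This also covers $n<n_0$. Otherwise $j\alpha_n$ is at distance less than $2/q$ from one of $\pm g_n'$, $\pm g_n''$, $\pm(g_n''-g_n')$, contrary to the first requirement.
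\end{proof}

Note that $I_n(0.45)\subset B(0,2L_n)$. Let $Z=\{0\}\cup\bigcup_{n\ge n_0}I_n$, a compact set. For $s\ge s_0$ take a smooth $f_s\colon\T\to[0,1]$, equal to $1$ on $Z$ and supported in its open $\delta_s$-neighborhood, with $\|f_s\|_k\le C_k\delta_s^{-k}$. Since $a(s)=o(s)$, the function
\[
\psi=\sum_{s\ge1}2^{-s}\bigl(1-f_{\max(s,s_0)}\bigr)
\]
is smooth, with $\|\psi\|_k\le C_k$. It vanishes exactly on $Z$, equals $1$ outside $B(0,r)$, and satisfies
\begin{equation}\label{eq3.3}
\psi(x)\ge2^{-s}\quad\text{if }\dist(x,Z)\ge\delta_s\text{ and }s\ge s_0 .
\end{equation}
Let $\gamma(x)=\alpha_n$ if $\dist(x,I_n)<\theta_n$ for some $n\ge n_0$, and $\gamma(x)=\omega$ otherwise. For $\alpha\in\Omega$ define
\[
w(x,\alpha)=\max\bigl\{\psi(x),\ \eps^2(\alpha-\gamma(x))^2\bigr\}\le1 .
\]
Finally, let $D_s(\omega)=\{x\colon w(x,\omega)<2^{-s}\}$ and $D_s(\alpha_n)=\{x\colon w(x,\alpha_n)<2^{-s}\}\cup I_n(0.45)$.

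\subsection{Return times}

\begin{lemma}\label{lem3.2}
Let $\alpha\in\Omega$ and $s\ge1$, with $s<s_n$ if $\alpha=\alpha_n$. If $j\ne0$ and $x,x+j\alpha\in D_s(\alpha)$, then $|j|\ge R(s)$. Moreover, $w(x,\alpha_n)\ge2^{-s_n}$ for all $x\notin I_n(0.35)$.
\end{lemma}

\begin{proof}
The case $s<s_0$ is trivial. For any $s\ge s_0$ we show that one of the following holds.
\begin{enumerate}
\item[(i)] $D_s(\alpha)\subset W_m$ for some $m$ with $q_m\ge Q(u(s))$ and $\alpha\in\Omega_m$.
\item[(ii)] $\alpha=\alpha_n$ and $\{w(\cdot,\alpha)<2^{-s}\}\subset I_n(0.35)$.
\end{enumerate}
This suffices. In case (i), Lemma~\ref{lem3.1}(a) gives $|j|>cq_m\ge R(s)$. In case (ii) it gives $|j|>cq_n$, and $cq_n\ge R(s)$ when $s<s_n$. For $\alpha=\alpha_n$ and $s=s_n$, case (i) is impossible because $Q(u(s_n))>q_n$.

By \eqref{eq3.3}, a point with $w<2^{-s}$ lies within $\delta_s$ of $Z$. Call an index $k\ge n_0$ \emph{low} if $\lg q_k<h(s)$. For a low index, $\delta_s\le\theta_k$ and $\delta_s\le q_k^{-3}\le0.05/q_k$.

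\emph{Case 1: $D_s(\alpha)$ meets the $\delta_s$-neighborhood of no $I_k$ with $k$ low.} Let $q_m=Q(u(s))$. By \eqref{eq3.2} and the choice of $s_0$, we have $\delta_s\le1/(100q_m)$, and $L_k\le1/(50q_m)$ for every $k$ that is not low. If $\alpha=\alpha_n$, then $n$ is not low, so $n>m$. Hence $D_s(\alpha)\subset B(0,0.45/q_m)$, and (i) holds.

\emph{Case 2: there is a least low $k$ such that $D_s(\alpha)$ meets the $\delta_s$-neighborhood of $I_k$.} Then $s>\lg q_{n_0}$ is large in terms of $\eps$. So $|\alpha-\gamma(x)|<2^{-s/3}$ wherever $w(x,\alpha)<2^{-s}$. Assume that (ii) fails.

If $\alpha\ne\alpha_k$, there is a point with $w<2^{-s}$ and $\gamma=\alpha_k$. Thus $|\alpha-\alpha_k|<2^{-s/3}<q_k^{-2}$, and $\alpha\in\Omega_{k+1}$ by \eqref{eq3.1}. If $\alpha=\alpha_k$, there is a point $x$ with $w<2^{-s}$ within $\delta_s$ of $0$ or of some $I_i$ with $i>k$. Then $\gamma(x)\in\Omega_{k+1}$ by Lemma~\ref{lem3.1}(b). In both situations \eqref{eq3.1} gives $2q_kq_{k+1}>2^{s/3}$, and therefore $q_{k+1}\ge2^{s/5}$.

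It follows that $Q(u(s))\le q_k\le cq_{k+1}$ and $\theta_{k+1}^{1/2}\le2^{-3h(s)/2}\le q_k^{-3/2}$. So $L_i\le1/(50q_k)$ for all $i>k$. By the minimality of $k$, we conclude that $D_s(\alpha)\subset W_k$. Thus (i) holds with $m=k$.
\end{proof}

\section{Construction of the potential}\label{sec4}

Fix a smooth $\xi\colon\T\to[0,1]$, equal to $1$ on $B(0,2r)$ and supported in $B(0,3r)$. Define $v_0$ by
\[
\frac1{v_0(\pm\omega+y)}=1-\frac{\xi(y)y^2}{2}\quad(|y|<4r),\qquad v_0=\psi\ \text{ elsewhere}.
\]
Then $0\le v_0\le2$, $\|v_0\|_2\le C$, and $v_0\ge1$ outside $B(0,r)$. We look for $v$ in the set
\[
\mathcal V=\{v\in\mathrm{C}^\infty(\T,\R)\colon\|v-v_0\|_2\le\eps\}.
\]
The symbol $\Gamma_k$ stands for any finite bound that depends only on $k$, $\eps$, $n_0$ and an upper bound for $\|v\|_{k-1}$.

\subsection{Regularized determinants}
For $z\in\R^m$, let $H(z)$ be the tridiagonal matrix with diagonal $z$ and off-diagonal entries $-\eps$. Let $P_i=\det H(z_1,\dots,z_i)$ and $P_0=1$. If these determinants do not vanish, then Cramer's rule and induction on $m$ give
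\begin{equation}\label{eq4.1}
\eps^2H(z)^{-1}(1,1)=\sum_{i=0}^{m-1}\frac{\eps^{2i+2}}{P_iP_{i+1}},\qquad H(z)^{-1}(1,m)=\frac{\eps^{m-1}}{P_m}.
\end{equation}
Put $C_0=3+\sum_{s\ge1}1/R(s)$ and $K_m=8m2^{\sigma(m)}=2^{o(m)}$. Define the good set
\[
\cG_m=\bigl\{z\in[0,3]^m\colon H(z)>0,\ P_m(z)\ge2^{-C_0m},\ \tr H(z)^{-1}\le K_m\bigr\}.
\]
It is invariant under reversing the order of the coordinates.

\begin{lemma}\label{lem4.1}
There is a smooth function $\widetilde P_m$ on $\R^m$, equal to $P_m$ on $\cG_m$, with $2^{-C_0m-1}\le\widetilde P_m\le2\cdot3^m$, such that all partial derivatives of $\log\widetilde P_m$ of order $k\ge1$ are bounded by $C_kmK_m^k$.
\end{lemma}

\begin{proof}
Let $z\in\cG_m$, so that $P_m(z)\le3^m$ by Hadamard's inequality. Let $z'\in\mathbb{C}^m$ satisfy $\|z'\|_\infty<\delta:=1/(4K_m)$. The matrix $H(z)^{-1}\operatorname{diag}z'$ has trace norm at most $1/4$. So $\log(P_m(z+z')/P_m(z))$ is holomorphic in $z'$ and bounded by $\log2$. By Cauchy's estimates, the derivatives of $\log P_m$ of order $k\ge1$ are at most $C_kK_m^k$ on the real $\delta/2$-neighborhood of $\cG_m$ in the maximum norm.

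Convolve the indicator of the $\delta/4$-neighborhood with a product of one-dimensional mollifiers of width $\delta/8$. The result $\phi$ equals $1$ on $\cG_m$ and is supported in the $\delta/2$-neighborhood. Its derivatives of order $k$ are at most $C_k\delta^{-k}$, independently of $m$. Take $\log\widetilde P_m=\phi\log P_m$.
\end{proof}

For $v\in\mathcal V$, $x\in\T$ and $\alpha\in\R$, set $P_0^\pm=1$ and
\begin{gather*}
P_m^\pm(x,\alpha)=\widetilde P_m\bigl(v(x\pm\alpha),\dots,v(x\pm m\alpha)\bigr),\qquad T_m^\pm=\frac{\eps^{2m+2}}{P_m^\pm P_{m+1}^\pm}>0,\\
M=\sum_{m\ge0}(T_m^++T_m^-),\qquad M_1=\sum_{m\ge1}(T_m^++T_m^-),\qquad\Phi(x,\alpha)=v(x)-M(x,\alpha).
\end{gather*}
Let $A=2^{C_0+1}$ and assume $A\eps\le1/4$. As a function of the values of $v$, the term $T_m^\pm$ and its partial derivatives of order $k$ are bounded by
\begin{equation}\label{eq4.2}
C_k(A\eps)^{2m+2}\bigl((m+1)K_{m+1}\bigr)^k .
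\end{equation}

We use the chain rule in the following form. Suppose that $F$ is smooth on $\T\times\R^N$, with partial derivatives of order $l$ bounded by $B_l$, and that $|j_1|,\dots,|j_N|\le N$. For $k\ge1$ and $0\le i\le\min(k,2)$,
\begin{multline}\label{eq4.3}
\bigl|\partial_x^{k-i}\partial_\alpha^iF\bigl(x,v(x+j_1\alpha),\dots,v(x+j_N\alpha)\bigr)\bigr|\\
\le N^{3}B_1\|v^{(k)}\|_0+C_kN^{2k}\max_{l\le k}B_l\,(1+\|v\|_{k-1})^k .
\end{multline}
The coefficient of $\|v^{(k)}\|_0$ does not depend on $k$. Since $K_m=2^{o(m)}$, we can sum \eqref{eq4.3} over $m$, using \eqref{eq4.2}. Thus $M$ and $M_1$ are smooth, and for $k\ge3$ and $i\le2$,
\begin{equation}\label{eq4.4}
\begin{aligned}
\|M\|_2&\le C\eps^2,&\qquad|\partial_x^{k-i}\partial_\alpha^iM|&\le C\eps^2\|v^{(k)}\|_0+\Gamma_k,\\
\|M_1\|_2&\le C\eps^4,&|\partial_x^{k-i}\partial_\alpha^iM_1|&\le C\eps^4\|v^{(k)}\|_0+\Gamma_k .
\end{aligned}
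\end{equation}

\subsection{The correction at the $n$-th convergent}\label{sec4.2}
Fix $n\ge n_0$, write $q=q_n$, and let $b_n=\exp\bigl(-\sqrt{q\log K_q}\bigr)$. Since $q\le K_q=2^{o(q)}$, we have $b_n=2^{-o(q)}$ and $b_nK_q^l\to0$ for every $l$. Also $\sum b_n^{1/2}<\infty$.

For $y\in I_n(0.45)$, let $\tau(y)\in[-0.45,0.45]$ be $q$ times the signed distance from the center of its arc to $y$. If $|\tau(y)|<0.05$, the $\alpha_n$-orbit of $y$ has no other point in $I_n(0.45)$. Otherwise it has exactly one other point $\hat y$ there, and $|\tau(y)|+|\tau(\hat y)|=1/2$. By Lemma~\ref{lem3.1}(a), $\hat y=y+\ell\alpha_n$ with $cq<\ell<q-cq$. The integer $\ell$ is locally constant in $y$.

Fix smooth even functions $\vartheta,\mu_1,\mu_2\colon\R\to[0,1]$ as follows.
\begin{itemize}
\item $\vartheta(\tau)=1$ for $|\tau|\le0.2$, $\vartheta(\tau)=0$ for $|\tau|\ge0.3$, and $\vartheta(\tau)+\vartheta(\frac12-\tau)=1$ on $[0,\frac12]$.
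\item $\mu_1$ is supported in $\{|\tau|<0.15\}$, and $\mu_2$ in $\{0.1\le|\tau|<0.45\}$.
\item $\mu_1+\mu_2\le1$, with equality for $|\tau|\le0.4$.
\end{itemize}
Let $\psi_n=\psi+b_n$. Evaluating $P_m^\pm$, $T_m^\pm$ and $M$ at $(y,\alpha_n)$, and $\vartheta$ and $\mu_i$ at $\tau(y)$, define
\begin{align}
U_1(y)&=\sum_{m\le q-2}(T_m^++T_m^-)+\frac{2\eps^q}{P^+_{q-1}},\qquad\zeta(y)=\frac{\eps^\ell}{P^+_{\ell-1}}+\frac{\eps^{q-\ell}}{P^-_{q-\ell-1}},\notag\\
U_2(y)&=\sum_{m\le\ell-2}T_m^++\sum_{m\le q-\ell-2}T_m^-+\psi_n(y)^{1-\vartheta}\Bigl(\frac{\zeta(y)^2}{\psi_n(\hat y)}\Bigr)^{\vartheta},\label{eq4.5}\\
\kappa_n(y)&=\mu_1\,(U_1-\psi-M)+\mu_2\,(U_2-\psi-M).\notag
\end{align}
We extend $\kappa_n$ by zero outside $I_n(0.45)$. It is smooth.

\begin{lemma}\label{lem4.2}
For $v\in\mathcal V$ and $n\ge n_0$, we have $|\kappa_n|\le2b_n$ and $\|\kappa_n\|_2\le b_n^{1/2}$. For $k\ge3$, we have $\|\kappa_n^{(k)}\|_0\le b_n^{1/2}(\|v^{(k)}\|_0+\Gamma_k)$, with $\Gamma_k$ independent of $n$.
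\end{lemma}

\begin{proof}
Recall that $\psi=0$ for $|\tau|\le0.3$. On the support of $\mu_1$, the difference $U_1-\psi-M$ consists of $2\eps^q/P_{q-1}^+$ and of terms $-T_m^\pm$ with $m\ge q-1$. On the support of $\mu_2$, the difference $U_2-\psi-M$ consists of terms $-T_m^\pm$ with $m\ge cq-1$ and of
\[
Y=\begin{cases}\zeta^2/\psi_n(\hat y),&|\tau|\le0.2,\\ b_n(\zeta/b_n)^{2\vartheta},&0.2\le|\tau|\le0.3,\\ b_n,&|\tau|\ge0.3.\end{cases}
\]
By Lemma~\ref{lem4.1}, $\frac12(\eps/3)^q\le\zeta\le2^{-cq}\le b_n^2$. Hence $0<Y\le b_n$. The other terms add up to $O(2^{-cq})$, so $|\kappa_n|\le2b_n$.

Now regard each term as a function of $y$ and of the values of $v$. Derivatives of order $k$ of $\log\zeta$ are at most $C_k(qK_q)^k$, and those of the cutoffs are at most $C_kq^k$. Since $\psi_n\ge b_n$, the derivatives of order $k$ of $Y$ are at most $C_k2^{-2cq}b_n^{-k-1}(qK_q)^k$ in the first zone. In the other two zones they are at most $C_kb_n\bigl(q^2K_q\log(1/\eps)\bigr)^k$. For fixed $k$, both bounds remain $o(b_n^{1/2})$ after multiplication by any fixed power of $q$. By Lemma~\ref{lem4.1} and \eqref{eq4.2}, the remaining terms contribute amounts exponentially small in $q$. Now apply \eqref{eq4.3}. The choice of $n_0$ is affected only by derivatives of order at most $2$.
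\end{proof}

\subsection{A fixed point}
Let $J_n$ be the open $3\theta_n$-neighborhood of $I_n$. These sets are disjoint and lie in $B(0,r)$. Choose smooth $\chi_n\colon\T\to[0,1]$, supported in $J_n$ and equal to $1$ within $2\theta_n$ of $I_n$, with $\|\chi_n\|_k\le C_k\theta_n^{-k}$. Since $|\beta_n|\le q_n^{-2}$ and $\theta_n=q_n^{-o(1)}$, we have $\sum_n|\beta_n|^{1/2}\|\chi_n\|_k<\infty$ for every $k$. We may assume $\sum_{n\ge n_0}|\beta_n|\,\|\chi_n\|_2\le\eps^2$.

For a smooth $F(x,\alpha)$, with $|\alpha-\omega|\le r$, put
\[
\cP F(x)=F(x,\omega)+\sum_{n\ge n_0}\chi_n(x)\bigl(F(x,\alpha_n)-F(x,\omega)\bigr).
\]
This is smooth, and $\|\cP F\|_k\le C\|F\|_k$ for $k=1,2$. For general $k$ we use Leibniz's rule. The terms with no derivative on $\chi_n$ form a convex combination of values of $\partial_x^kF$. In the others we use $|F(x,\alpha_n)-F(x,\omega)|^2\le2|\beta_n|\,\|F\|_0\|\partial_\alpha F\|_0$, applied to $\partial_x^lF$. This gives
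\begin{equation}\label{eq4.6}
\|(\cP F)^{(k)}\|_0\le\|\partial_x^kF\|_0+C_k\sum_{l<k}\bigl(\|\partial_x^lF\|_0\,\|\partial_x^l\partial_\alpha F\|_0\bigr)^{1/2}.
\end{equation}
Set
\[
N(y,\alpha)=-2(\alpha-\omega)+\eps^{-2}(\partial_\alpha M_1)(y+\omega-\alpha,\alpha).
\]
We define a map $v\mapsto\tilde v$ on $\mathcal V$ by
\begin{equation}\label{eq4.7}
\begin{aligned}
\tilde v&=v_0+\xi\,\cP M+\sum_{n\ge n_0}\kappa_n&&\text{outside }B(\omega,4r),\\
\frac1{\tilde v(\omega+y)}&=\frac1{v_0(\omega+y)}-\xi(y)\int_0^y\cP N&&\text{for }|y|<4r .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem4.3}
This map has a fixed point in $\mathcal V$.
\end{lemma}

\begin{proof}
By \eqref{eq4.4}, and because $\cP(\alpha-\omega)=\sum\beta_n\chi_n$, we have
\begin{equation}\label{eq4.8}
\|\cP M\|_2+\|\cP N\|_1\le C\eps^2 .
\end{equation}
With Lemma~\ref{lem4.2}, this shows that $\tilde v$ is smooth and $\|\tilde v-v_0\|_2\le\eps$.

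Let $k\ge3$. Apply \eqref{eq4.6} to $M$ with order $k$, and to $N$ with order $k-1$. By \eqref{eq4.4}, the first term on the right is at most $C\eps^2\|v^{(k)}\|_0+\Gamma_k$ in both cases. In each product under the square root, the first factor involves at most $k-1$ derivatives of $v$. The second involves at most $k$ derivatives, of which at most two are in $\alpha$. So the sum is at most $\Gamma_k(1+\|v^{(k)}\|_0)^{1/2}$. All lower derivatives of $\cP M$ and $\cP N$ are at most $\Gamma_k$. Near $\omega$ we have $\tilde v^{(k)}=-\tilde v^2(1/\tilde v)^{(k)}+O(\Gamma_k)$. Using Lemma~\ref{lem4.2} again, we obtain
\[
\|\tilde v^{(k)}\|_0\le\Bigl(C\eps^2+\sum_{n\ge n_0}b_n^{1/2}\Bigr)\|v^{(k)}\|_0+\Gamma_k\bigl(1+\|v^{(k)}\|_0\bigr)^{1/2}\le\tfrac12\|v^{(k)}\|_0+\Gamma_k .
\]
Here $C$ is independent of $k$, so one choice of $\eps$ and $n_0$ serves for all $k$.

We can therefore choose $X_k\ge\|v_0^{(k)}\|_0$ successively, for $k=3,4,\dots$, so that the map preserves
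\[
\mathcal K=\{v\in\mathcal V\colon\|v^{(k)}\|_0\le X_k\text{ for all }k\ge3\}.
\]
This is a nonempty convex compact subset of $\mathrm{C}^0(\T)$, on which $\mathrm{C}^0$ convergence implies $\mathrm{C}^\infty$ convergence. All the series in \eqref{eq4.7} converge uniformly on $\mathcal K$, so the map is continuous there. Schauder's theorem gives a fixed point.
\end{proof}

\subsection{Positivity of the effective potential}
From now on $v$ is such a fixed point. Call a pair $(x,\alpha)\in\T\times\Omega$ \emph{exceptional} if $\alpha=\alpha_n$ and $x\in I_n(0.35)$ for some $n$, or if $(x,\alpha)=(0,\omega)$.

\begin{lemma}\label{lem4.4}
If $(x,\alpha)\in\T\times\Omega$ is not exceptional, then $\Phi(x,\alpha)\ge w(x,\alpha)/4>0$.
\end{lemma}

\begin{proof}
The function $w$ vanishes only at exceptional pairs. For $|x|\ge r$ we have $\Phi\ge1-\eps-C\eps^2\ge1/4$. So let $|x|<r$ and $\alpha=\omega+\beta$ with $|\beta|<r$. Then $v(x\pm\alpha)\in[1/2,3]\subset\cG_1$, and $T_0^\pm=\eps^2/v(x\pm\alpha)$. By \eqref{eq4.7},
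\[
\Phi(x,\alpha)=v(x)-\eps^2\Bigl(2-x^2-\beta^2-\int_0^{x+\beta}\cP N\Bigr)-M_1(x,\alpha).
\]
Differentiating and using \eqref{eq4.4} and \eqref{eq4.8}, we get
\begin{equation}\label{eq4.9}
\partial_\alpha\Phi(x,\alpha)=\eps^2\bigl(\cP N(x+\beta)-N(x+\beta,\alpha)\bigr),\qquad\partial_\alpha^2\Phi\ge\eps^2 .
\end{equation}
Also $v(x)=\psi(x)+\cP M(x)+\sum\kappa_n(x)$. There are three cases.

If $x$ lies in no $J_n$, then $\Phi(x,\omega)=\psi(x)$ and $\partial_\alpha\Phi(x,\omega)=0$. So $\Phi\ge\psi+\eps^2\beta^2/2\ge w/2$.

If $x\in J_n$ and $\dist(x,I_n)\ge\theta_n$, then $\Phi(x,\omega)=\psi(x)+O(\beta_n)$ and $\partial_\alpha\Phi(x,\omega)=O(\beta_n)$. By \eqref{eq3.3}, $\psi(x)\ge1/(2q_n)\gg|\beta_n|$. So $\Phi\ge\psi/2+\eps^2\beta^2/2\ge w/2$.

If $\dist(x,I_n)<\theta_n$, then $\chi_n(x)=\chi_n(x+\beta_n)=1$. Hence $\Phi(x,\alpha_n)=\psi(x)+\kappa_n(x)$ and $\partial_\alpha\Phi(x,\alpha_n)=0$, so that
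\[
\Phi(x,\alpha)\ge\psi(x)-2b_n+\tfrac12\eps^2(\alpha-\alpha_n)^2 .
\]
We have $b_n\le K_{q_n}^{-5}$ and $K_{q_n}\ge2^{s_n}\ge q_{n+1}$. For $\alpha\in\Omega\setminus\{\alpha_n\}$, \eqref{eq3.1} then gives $2b_n\le\eps^2(\alpha-\alpha_n)^2/4$. For $\alpha=\alpha_n$ and $x\notin I_n(0.35)$, Lemma~\ref{lem3.2} gives $\psi(x)\ge2^{-s_n}\ge4b_n$. In both cases $\Phi\ge w/4$.
\end{proof}

\section{The Lyapunov exponent and the periodic approximants}\label{sec5}

We now show that the regularized determinants are true determinants wherever we need them.

\subsection{An elimination lemma}
Fix $\alpha\in\Omega$ and $x\in\T$, and write $x_j=x+j\alpha$ and $w_j=w(x_j,\alpha)$. A site $j\in\mathbb{Z}$ is \emph{regular} if $(x_j,\alpha)$ is not exceptional. For a finite interval $\Lambda\subset\mathbb{Z}$, let $H_\Lambda=H\bigl((v(x_j))_{j\in\Lambda}\bigr)$.

\begin{lemma}\label{lem5.1}
Let $\Lambda$ be an interval of $m$ regular sites.
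\begin{enumerate}
\item[$\mathrm{(a)}$] We have $H_\Lambda>0$, $\det H_\Lambda\ge\prod_{i\in\Lambda}(w_i/4)$ and $\tr H_\Lambda^{-1}\le\sum_{i\in\Lambda}8/w_i$.
\item[$\mathrm{(b)}$] Let $j\notin\Lambda$ be adjacent to $\Lambda$. Suppose that $x_j\in D_s(\alpha)$ for every $s\ge1$ with $\min_{i\in\Lambda}w_i<2^{-s}$. Then the diagonal of $H_\Lambda$ belongs to $\cG_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first deduce (b) from (a) for the same interval. Suppose that $w_i<2^{-s}$ for some $i\in\Lambda$. If $\alpha=\alpha_n$, then $s<s_n$ by Lemma~\ref{lem3.2}. By the same lemma, these sites $i$ and the site $j$ are at mutual distances at least $R(s)$. So there are at most $m/R(s)$ such sites in $\Lambda$. In particular $w_i\ge2^{-\sigma(m)}$ throughout $\Lambda$, which gives $\tr H_\Lambda^{-1}\le K_m$. Moreover
\begin{equation}\label{eq5.1}
\lg(4/w_i)\le3+\#\{s\ge1\colon w_i<2^{-s}\}.
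\end{equation}
Summing over $\Lambda$ gives $\det H_\Lambda\ge2^{-C_0m}$. The diagonal entries are positive and at most $3$, so (b) follows.

We prove (a) by induction on $m$, the empty interval being trivial. Choose $j\in\Lambda$ with $w_j$ minimal, and let $\Lambda^-$ and $\Lambda^+$ be the parts of $\Lambda$ on either side of $j$. By induction, (a) and (b) hold for all subintervals of $\Lambda^\pm$ adjacent to $j$. Hence $P_i^\pm(x_j,\alpha)$ is a true determinant for $i\le|\Lambda^\pm|$. By \eqref{eq4.1}, the Schur complement of $H_\Lambda$ at the site $j$ is
\[
\varphi=v(x_j)-\sum_{i<|\Lambda^+|}T_i^+-\sum_{i<|\Lambda^-|}T_i^-\ge\Phi(x_j,\alpha)\ge w_j/4 .
\]
Here we used $T_i^\pm>0$ and Lemma~\ref{lem4.4}. Thus $H_\Lambda>0$ and $\det H_\Lambda=\varphi\det H_{\Lambda^-}\det H_{\Lambda^+}$, which gives the bound on the determinant.

Write the same factorization for $H_\Lambda-E$, with true determinants, and take the logarithmic derivative at $E=0$. The logarithmic derivative of the $i$-th term in either sum is a sum of two traces, and is at most $2K_{i+1}$. Therefore
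\[
\tr H_\Lambda^{-1}\le\tr H_{\Lambda^-}^{-1}+\tr H_{\Lambda^+}^{-1}+\frac1\varphi\Bigl(1+4\sum_{i\ge0}(A\eps)^{2i+2}K_{i+1}\Bigr).
\]
The last term is at most $8/w_j$ for small $\eps$. This completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1.3}}
Let $V=v/\eps$.

\smallskip\noindent\emph{The exponent at $\omega$.}
If the $\omega$-orbit of $x$ avoids $0$, then all sites are regular. The upper left entry of $\sS^V_\omega(m,x)$ equals $\eps^{-m}\det H_{[0,m-1]}$. By Lemma~\ref{lem3.2}, $\Leb D_s(\omega)\le1/R(s)$, so \eqref{eq5.1} gives $\int_\T\lg(4/w(x,\omega))\,dx\le C_0$. Lemma~\ref{lem5.1}(a) and the ergodic theorem now yield
\[
\lambda(\omega,S^V)\ge\log(1/\eps)-C_0\log2 .
\]
Since $C_0$ depends only on $\omega$, this exceeds $G$ for small $\eps$.

\smallskip\noindent\emph{The trace at $\alpha_n$.}
Let $n\ge n_0$ and $q=q_n$. The trace of the monodromy is constant along each $\alpha_n$-orbit. So it suffices to treat $y\in I_n(0.25)$. Let $\mathcal H$ be the matrix on $\mathbb{Z}/q\mathbb{Z}$ with diagonal $v(y+j\alpha_n)$ and with entries $-\eps$ between cyclic neighbors. A null vector of $\mathcal H$ is a $q$-periodic solution of
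\[
\phi_{j+1}+\phi_{j-1}=V(y+j\alpha_n)\phi_j .
\]
If one exists, the monodromy has eigenvalue $1$ and determinant $1$, and hence trace $2$. So we must show that $\mathcal H$ is singular.

By \eqref{eq4.7} and the definition of $\kappa_n$,
\begin{equation}\label{eq5.2}
v=\mu_1U_1+\mu_2U_2\qquad\text{on }I_n(0.4).
\end{equation}
Points of $I_n(0.45)$ belong to every $D_s(\alpha_n)$. So Lemma~\ref{lem5.1}(b) applies to any interval of regular sites adjacent to the site of $y$ or of $\hat y$.

Suppose first that $|\tau(y)|<0.15$. Then all sites other than $0$ are regular, since $|\tau(\hat y)|>0.35$ whenever $\hat y$ is defined. The block $H_{[1,q-1]}$ is positive definite, and the quantities $P_m^\pm$ in $U_1(y)$ are true determinants. By \eqref{eq4.1}, the Schur complement of $\mathcal H$ at the site $0$ is $v(y)-U_1(y)$. Thus, with the other entries held fixed,
\begin{equation}\label{eq5.3}
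\mathcal H\text{ is singular if and only if its diagonal entry at }0\text{ equals }U_1(y).
\end{equation}

Suppose next that $0.1<|\tau(y)|\le0.25$. Then $0.25\le|\tau(\hat y)|<0.4$, so $v(\hat y)=U_2(\hat y)$ by \eqref{eq5.2}. All sites other than $0$ and $\ell$ are regular. The two blocks between them are positive definite, and the quantities $P_m^\pm$ in $U_2(y)$ and $U_2(\hat y)$ are true determinants. In particular $\zeta(y)=\zeta(\hat y)=:\zeta$. Write $\vartheta=\vartheta(\tau(y))$, so that $\vartheta(\tau(\hat y))=1-\vartheta$. By \eqref{eq4.1} and \eqref{eq4.5}, the Schur complement of $\mathcal H$ on $\{0,\ell\}$ is
\[
\begin{pmatrix}
v(y)-U_2(y)+\psi_n(y)^{1-\vartheta}\bigl(\zeta^2/\psi_n(\hat y)\bigr)^{\vartheta}&-\zeta\\
-\zeta&\psi_n(\hat y)^{\vartheta}\bigl(\zeta^2/\psi_n(y)\bigr)^{1-\vartheta}
\end{pmatrix}.
\]
The two geometric means have product $\zeta^2$. So the determinant is a positive multiple of $v(y)-U_2(y)$. Thus, with the other entries held fixed,
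\begin{equation}\label{eq5.4}
\mathcal H\text{ is singular if and only if its diagonal entry at }0\text{ equals }U_2(y).
\end{equation}

For $|\tau(y)|\le0.1$, \eqref{eq5.2} gives $v(y)=U_1(y)$. For $0.15\le|\tau(y)|\le0.25$, it gives $v(y)=U_2(y)$. In the range between, both \eqref{eq5.3} and \eqref{eq5.4} apply. They force $U_1(y)=U_2(y)$, and by \eqref{eq5.2} this common value is $v(y)$. In every case $\mathcal H$ is singular. Theorem~\ref{thm1.3} is proved. \qed

\section{Concluding remarks}
For H\"older cocycles over a circle rotation, the Gel'fand-Berger-Wang formula along the convergents holds universally if and only if the frequency is not a Brjuno number. At a Brjuno frequency, neither $\mathrm{C}^\infty$ regularity nor an arbitrarily fast uniform decay of the approximants can replace the robustness hypothesis of \cite[Theorem~1.11]{Dai}. Our examples concern the convergents with $n\ge n_0$, and we make no claim about other rational frequencies.

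Theorem~\ref{thm1.3} also has a spectral reading. The energy $0$ lies in the spectrum of every periodic approximant with $n\ge n_0$, at every phase, although the limiting Lyapunov exponent there is positive. Finally, $\alpha\mapsto\lambda(\alpha,S^V)$ is nonnegative and upper semicontinuous, and it vanishes at these $\alpha_n$. Hence $\lambda(\alpha,S^V)\to0$ along some sequence of irrational $\alpha\to\omega$. So the exponent of this fixed smooth cocycle is discontinuous at $\omega$ even as a function on the irrationals.

\end{document}
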